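# The survival threshold of cooperation on the square lattice under Fermi and generalized death-birth updating at small selection strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the prisoner's dilemma on the square lattice show that cooperators can survive under the Fermi imitation rule. First-order weak selection theory, however, finds that this rule never favors cooperation. It finds the same for the generalized death-birth rule when the focal weight $w$ approaches one. We treat both rules rigorously on the infinite square lattice, at a small but fixed selection strength $\varepsilon$. Under the Fermi rule, cooperators coexist with defectors below a critical cost-to-benefit ratio and die out above it. Up to a factor $1+o(1)$, this ratio is $\kappa\varepsilon/\log^2\varepsilon$, where $\kappa$ is a random walk constant that we prove to be positive. Under the generalized death-birth rule with linear fitness, the critical ratio is $(1-w)/[4(1+w)]+\kappa\varepsilon/\log^2\varepsilon$, to the same accuracy and uniformly in $w$. Hence no focal weight makes survival unreachable. When a fixed focal weight is added to the Fermi rule, the critical ratio is proportional to it, so inertia then promotes cooperation.

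## I. INTRODUCTION

Network reciprocity is the observation that cooperators can resist defectors when interactions are local [1]. Its standard model is the prisoner's dilemma on the square lattice, in which a player imitates a random neighbor with a probability given by the Fermi function of their payoff difference [2]. Simulations of this model show a phase where the two strategies coexist [3].

Analytical work mostly expands to first order in the selection strength. For death-birth updating, this gives the rule $b/c>k$ on graphs of degree $k$ [4]. For pairwise comparison, which includes the Fermi rule, the benefit of helping a neighbor is canceled by competition with that neighbor [5], and cooperation is never favored [6,7]. First-order theory therefore misses the effect in its standard model. A recent review discusses the gap between theory and simulation [8].

A similar gap concerns inertia. Wang and Szolnoki [9] gave the focal player a weight $w$ in the death-birth rule. On a transitive graph with $N$ nodes, they found that this weight always hinders cooperation and makes it unreachable beyond the tipping point $w^\star=1-2k/N$. For large $N$, their critical benefit-to-cost ratio is $k(1+w)/(1-w)$, which diverges as $w\to1$. They pointed out the conflict with simulations in which inertia supports cooperation, such as Ref. [10]. For pairwise comparison in public goods games, they found no first-order effect of inertia on the threshold [11].

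Rigorous results at fixed small selection come from the theory of voter model perturbations. It covers evolutionary games in three or more dimensions [12,13], and it gives coexistence in the plane for perturbations that are symmetric between the types to leading order [14,15]. In those works the decisive drift is linear in the perturbation, and that drift cancels here. Rigorous results at stronger selection concern other update rules [16] or specially designed graphs [17].

Our goal is to determine what remains after the cancellation. We show that the second-order term favors whichever strategy is rare, and we derive the resulting survival thresholds and cooperation level. To our knowledge, this is the first proof that cooperators survive under the Fermi rule on the square lattice.

The proof removes the first-order term by a local correction, in the spirit of the fluctuation-dissipation method for hydrodynamic limits [18]. It then uses the non-collision asymptotics of Cox, Merle and Perkins [14]. The passage from a reaction-diffusion limit to survival follows the plan of Durrett and Neuhauser [19], with an extra step to decouple distant regions.

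## II. MODEL

### A. The square lattice and random walks

Players occupy $\mathbb Z^2$, and $j\sim i$ means that $j$ is one of the four neighbors of $i$. For functions on the lattice, put $\bar\psi_i=\frac14\sum_{j\sim i}\psi_j$, $\Delta\psi=\bar\psi-\psi$, and
$$\Gamma(\psi,\psi')_i=\tfrac14\sum_{j\sim i}(\psi_j-\psi_i)(\psi'_j-\psi'_i)=\big(\Delta(\psi\psi')-\psi\Delta\psi'-\psi'\Delta\psi\big)_i. \tag{1}$$
The random walk with generator $\Delta$ has kernel $p_t$. We use the standard bounds
$$p_t(i)\le \frac{C}{1+t},\qquad \sum_j|p_{t-u}(j-z)-p_t(j)|\le C\,\frac{|z|+\sqrt u}{\sqrt t}\quad(0\le u\le t/2). \tag{2}$$

Start independent walks from a tuple $A$ of $n\ge2$ distinct sites, and let $\zeta_A$ be the first time two of them meet. By Proposition 1.3 of Ref. [14], the limit
$$h(A)=\lim_{t\to\infty}(\log t)^{\binom n2}\,\mathbb P(\zeta_A>t) \tag{3}$$
exists in $(0,\infty)$. We set $h(A)=0$ if $A$ has a repeated site. For two walks, $h(0,\cdot)$ is $\pi$ times the potential kernel [20], so
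$$\Delta h(0,\cdot)=\pi\mathbf 1_{\{0\}}. \tag{4}$$
With $e_1,e_2$ the unit vectors, define
$$\kappa=\frac{4h(0,e_1,e_2)+2h(0,e_1,-e_1)-3h(e_1,-e_1,e_2)}{64\pi}. \tag{5}$$

### B. Playing games

We write $\sigma_i=1$ for a cooperator and $\sigma_i=-1$ for a defector, and we put $m=\bar\sigma$. The game is any prisoner's dilemma with payoffs $T\ge R>P\ge S$. Let
$$b=\frac{R+T-S-P}2,\quad c=\frac{T+P-R-S}2,\quad r=\frac cb,\quad q=\frac{R+P-S-T}{2b}.$$
Then $|q|\le r<1$. In the donation game, $b$ and $c$ are the benefit and the cost, and $q=0$. The average payoff of player $i$ is
$$\Pi_i=\Pi^\circ+\tfrac b2\,y_i,\qquad y=m-r\sigma+q\sigma m,$$
where $\Pi^\circ=(R+S+T+P)/4$.

Fitness is either linear, $F_i=1-\delta+\delta\Pi_i$, or exponential, $F_i=e^{\delta\Pi_i}$. Only ratios of fitness matter, so we write
$$F_i=1+\varepsilon y_i\quad(\chi=0)\qquad\text{or}\qquad F_i=e^{\varepsilon y_i}\quad(\chi=1),$$
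where $\chi$ labels the two cases. The selection strength is $\varepsilon=\delta b/[2(1-\delta+\delta\Pi^\circ)]$ in the first case and $\varepsilon=\delta b/2$ in the second.

### C. Updating strategies

Player $i$ copies neighbor $j$ at rate $W_{ij}/4$, where
$$W_{ij}=\frac{F_j}{wF_i+(1-w)\bar F_i}\ \ \text{(death-birth)},\qquad W_{ij}=\frac{F_j}{wF_i+(1-w)F_j}\ \ \text{(pairwise)}. \tag{6}$$
The first rule is that of Ref. [9] with time accelerated by $1/(1-w)$, which lets us include $w=1$. The second applies the same focal weight against one random neighbor. With exponential fitness and $w=1/2$, it is the Fermi rule up to a factor 2 in time.

To treat both rules together, set $(a,\nu)=(1,1-w)$ for death-birth and $(a,\nu)=(w,0)$ for pairwise updating. The generator of the process $\sigma(t)$ is denoted by $\mathcal L$. For small $\varepsilon$, we have $0<W_{ij}\le2$.

In the *random start*, players cooperate independently with a fixed probability $\rho_0\in(0,1)$. For this start, let $\rho_C(t)=\mathbb P(\sigma_0(t)=1)$.

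- A strategy **survives** if, starting from a single player of that strategy, it is present forever with positive probability, and its density from the random start has a positive lower limit.
- A strategy **dies out** if every finite group of its players disappears in finite expected time, and its density from the random start tends to zero.

## III. THEORETICAL ANALYSIS

### A. The conditions for survival

Define
$$r_0=\frac{\nu}{4(2a-\nu)},\qquad \omega=(2a-1+\chi)\,\frac{\kappa\varepsilon}{\log^2\varepsilon}. \tag{7}$$
Thus $r_0=(1-w)/[4(1+w)]$ for death-birth updating and $r_0=0$ for pairwise updating. These are the first-order thresholds.

**Theorem.** *The constant $\kappa$ is positive. Fix $\rho_0$, the fitness function and the update rule. For the pairwise rule, also fix $w\le1$ with $2w-1+\chi>0$. For each $\eta\in(0,1)$ there is $\varepsilon_0>0$ such that the following hold for all $0<\varepsilon<\varepsilon_0$, all payoffs $T\ge R>P\ge S$ and, under the death-birth rule, all $w\in[0,1]$.*

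*(a) Cooperators survive if $r\le(1-\eta)(r_0+\omega)$ and die out if $r\ge(1+\eta)(r_0+\omega)$.*

*(b) Defectors survive if $r_0\le(1-\eta)(r+\omega)$ and die out if $r_0\ge(1+\eta)(r+\omega)$.*

*(c) If both survival conditions hold, there is a translation-invariant stationary distribution under which both strategies are almost surely present. Moreover,*
$$\limsup_{t\to\infty}\Big|\rho_C(t)-\frac12-\frac{r_0-r}{2\omega}\Big|\le\eta .$$

The positivity of $\kappa$ is proved in Sec. III C, independently of everything else. For the other assertions, it suffices to exclude a sequence of counterexamples with $\varepsilon\to0$. Put $\Sigma=r+r_0+\omega$ and pass to a subsequence along which
$$(r_0-r)/\Sigma\to\alpha,\qquad \omega/\Sigma\to\beta\ge0.$$
The two conditions in (a) imply $\alpha+\beta>0$ and $\alpha+\beta<0$, respectively. Those in (b) imply $\beta-\alpha>0$ and $\beta-\alpha<0$. All $o(\cdot)$ terms below refer to this sequence, and constants do not depend on $\varepsilon$ or on the configuration.

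The reaction term will be
$$f(v)=(1-v^2)(\alpha-\beta v).$$
We use the scales
$$\ell=\log\frac1{\varepsilon\Sigma},\qquad \theta=\frac{\pi(2a-\nu)\varepsilon\Sigma}{\ell},\qquad s=\frac1{\theta\ell^{7}},\qquad \lambda=\varepsilon(\varepsilon+r+\nu).$$
Selection acts on the time scale $1/\theta$, and the shorter time $s$ serves for local equilibration. Since $\omega\le\Sigma\le2$ and $\nu\le8r_0$, we have
$$\ell\asymp\log(1/\varepsilon),\qquad \log s\sim\ell,\qquad \lambda\le C\theta\ell^3,\qquad \lambda s\le C\ell^{-4}. \tag{8}$$

### B. Removing the first-order term

Let $I_i$ be the indicator that $\sigma$ is not constant within graph distance 3 of $i$. Put $g=\Gamma(\sigma,m)$, and define the corrected strategy
$$Z_i=\sigma_i+a\varepsilon(\sigma_im_i-1).$$

**Lemma 1.** *We have $\mathcal LZ_i=\Delta Z_i+\mathcal R_i$, where $|\mathcal R_i|\le C\lambda I_i$ and*
$$\mathcal R=\varepsilon\mathcal R^{(2)}+\varepsilon^2\mathcal R^{(3)}+\varepsilon q\mathcal R'+O(\varepsilon\lambda)I, \tag{9}$$
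$$\begin{aligned}
\mathcal R^{(2)}&=-ar\,\Gamma(\sigma,\sigma)-\nu\,\Delta\sigma\,\Delta(m-r\sigma),\\
\mathcal R^{(3)}_i&=a^2(mg+\sigma\bar g)_i+\tfrac{a(\chi-1)}2\Gamma(\sigma,m^2)_i+\tfrac{2a^2-a}{8}\sum_{j\sim i}(\sigma_j-\sigma_i)(m_j-m_i)^2,\\
\mathcal R'&=a\,\Gamma(\sigma,\sigma m)-\nu\,\Delta\sigma\,\Delta(\sigma m).
\end{aligned}$$

*Proof.* Let $x=\log(F_j/F_i)$. The pairwise rate is $(1-a+ae^{-x})^{-1}=1+ax+(a^2-a/2)x^2+O(x^3)$. The death-birth rate is this expression with $a=1$, divided by $1+\nu\Delta F_i/F_i$. Also $\log F=\varepsilon y+\frac{\chi-1}2\varepsilon^2y^2+O(\varepsilon^3)$. In both cases, therefore,
$$\begin{aligned}W_{ij}={}&1+a\varepsilon(y_j-y_i)-\nu\varepsilon\Delta y_i\\&+\varepsilon^2\Big\{\tfrac{a(\chi-1)}2(m_j^2-m_i^2)+(a^2-\tfrac a2)(m_j-m_i)^2\Big\}+O(\varepsilon\lambda).\end{aligned}$$

We have $\mathcal L\sigma=\Delta\sigma+d$, where $d_i=\frac14\sum_{j\sim i}(W_{ij}-1)(\sigma_j-\sigma_i)=a\varepsilon g_i+O(\lambda)$. Since $m_i$ does not involve $\sigma_i$, Eq. (1) gives
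$$\mathcal L(\sigma m)=m\mathcal L\sigma+\sigma\mathcal Lm=\Delta(\sigma m)-g+md+\sigma\bar d.$$
Hence $\mathcal R=d-a\varepsilon g+a\varepsilon(md+\sigma\bar d)$. Substituting the expansion gives Eq. (9). Every term vanishes when $I_i=0$. ∎

The rates differ from neutral drift by order $\varepsilon$. Nevertheless, $Z$ satisfies the heat equation up to order $\lambda$, which is $O(\varepsilon^2)$ near the Fermi threshold.

We regard $\mathcal R^{(2)}$, $\mathcal R^{(3)}$ and $\mathcal R'$ as homogeneous polynomials of degrees 2, 3 and 3, without using $\sigma_i^2=1$. The coefficients of each sum to zero. Write $\sigma_A=\prod_{i\in A}\sigma_i$, and for a homogeneous polynomial $\mathcal Q=\sum_A\mathcal Q_A\sigma_A$ define
$$[\mathcal Q]=\sum_A\mathcal Q_Ah(A).$$
Translating any monomial leaves this number unchanged.

By Eq. (4), the mean of $h(0,\cdot)$ after $0,1,2,3$ random steps from the origin is $0,\pi,\pi,5\pi/4$. It follows that $[\Gamma(\sigma,\sigma)]=-2\pi$, $[(\Delta\sigma)^2]=-\pi$ and $[\Delta\sigma\Delta m]=\pi/4$. Hence
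$$[\mathcal R^{(2)}]=\pi(2a-\nu)(r-r_0). \tag{10}$$

Inside the bracket, we may exchange $i$ and $j$ in a sum over $j\sim i$. The last term of $\mathcal R^{(3)}$ therefore contributes zero, and
$$[\sigma\bar g]=[mg]=\tfrac12[\Gamma(\sigma,m^2)]=[\sigma m^2]-[m^3]=8\pi\kappa.$$
For the last equality, note that 8 of the 16 ordered pairs of neighbors are perpendicular and 4 are opposite, while 24 of the 64 ordered triples are distinct. Thus
$$[\mathcal R^{(3)}]=8\pi\kappa\,a(2a-1+\chi). \tag{11}$$

### C. The sign of the second-order term

**Lemma 2.** *$\kappa>0$.*

*Proof.* We use two properties of $h$ on triples of distinct sites. First,
$$12h(A)=\sum_{A'}h(A'), \tag{12}$$
where $A'$ runs over the twelve results of moving one site by one step. To see this, condition on the first jump:
$$\mathbb P(\zeta_A>t)=e^{-3t}+\tfrac14\sum_{A'}\int_0^te^{-3u}\,\mathbb P(\zeta_{A'}>t-u)\,du.$$
Then multiply by $\log^3t$ and let $t\to\infty$. Second, for any site $z$,
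$$h(i,j,k)\le h(z,j,k)+h(i,z,k)+h(i,j,z). \tag{13}$$
Indeed, run coalescing walks from all four sites. If those from $i,j,k$ are still distinct at time $t$, the fourth coincides with at most one of them. One of the three other triples is then also distinct.

We label a triple by its three side vectors, where $xy$ stands for $(\pm x,\pm y)$ or $(\pm y,\pm x)$. Each label below determines the triple up to lattice symmetries. In this proof only, an upright letter denotes the corresponding value of $h$.

| | | | | |
|---|---|---|---|---|
| L: 10,10,11 | I: 10,10,20 | T: 11,11,20 | A: 10,11,21 | B: 10,20,21 |
| F: 11,21,21 | H: 11,11,22 | C: 10,20,30 | D: 20,21,21 | K: 10,21,22 |
| E: 11,21,30 | G: 11,20,31 | J: 10,21,31 | P: 21,21,31 | R: 11,22,31 |
| S: 11,21,32 | U: 21,22,30 | X: 20,31,31 | a: 21,21,40 | c: 11,31,40 |
| d: 22,31,31 | e: 21,31,32 | j: 11,32,32 | l: 21,22,41 | n: 21,31,41 |
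| o: 11,32,41 | M: 20,20,22 | N: 10,30,31 | V: 10,22,32 | W: 20,21,32 |
| Y: 10,31,32 | O: 20,20,40 | Q: 10,30,40 | b: 20,21,41 | g: 10,31,41 |

We must show that 4L + 2I − 3T > 0. Equation (12) gives the following relations. In the two inequalities, nonnegative terms have been dropped.

| Relation | Multiplier |
|---|---:|
| 5L = T+A+B | 7586 |
| 6I = T+2A+C | 3289 |
| 12T = 2L+I+2A+2B+2F+D+2E | −1563 |
| 11A = L+I+T+B+F+H+K+G+J | 1001 |
| 11B = L+T+A+D+K+E+G+M+N | 397 |
| 6F = T+A+D+K+P+R | −426 |
| 3H = A+K+S | 369 |
| 11C = I+2E+2G+2J+O+Q | 298 |
| 12D = T+2B+2F+2P+2U+X+2M | −139 |
| 12K = A+B+F+H+R+S+M+V+W+Y | 48 |
| 11E = T+B+C+G+J+P+R+U+a+c+N | −243 |
| 12G ≥ A+B+C+E+2J+P+S+N+W+b | 111 |
| 12J = A+C+E+2G+R+S+V+b+g | 122 |
| 12P = F+D+E+G+R+U+X+d+e+l+n+W | −74 |
| 12R = F+K+E+J+P+U+e+j+l+o+V+Y | −48 |
| 11S ≥ H+K+G+J+V+W+Y | 59 |

Equation (13), with $i=(0,0)$, gives ten more.

| Relation | $j,\ k;\ z$ | Multiplier |
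|---|---|---:|
| A+K+E ≥ U | (3,0), (1,2); (1,1) | 643 |
| T+2G ≥ X | (2,0), (1,3); (1,1) | 213 |
| 2B+O ≥ a | (4,0), (2,1); (2,0) | 243 |
| L+N+Q ≥ c | (4,0), (1,1); (1,0) | 243 |
| 2G+M ≥ d | (3,1), (1,3); (1,1) | 74 |
| B+J+W ≥ e | (3,1), (2,3); (2,1) | 122 |
| L+2V ≥ j | (3,2), (2,3); (2,2) | 48 |
| B+K+b ≥ l | (4,1), (2,2); (2,1) | 122 |
| F+G+b ≥ n | (4,1), (1,2); (2,1) | 74 |
| L+Y+g ≥ o | (4,1), (3,2); (3,1) | 48 |

For each row, multiply the right side minus the left side by the multiplier. Every inequality has a positive multiplier, so each product is nonpositive. Adding all the products to 10000(4L + 2I − 3T) yields
$$\begin{aligned}\mathrm{10000(4L+2I-3T)}\ge{}&\mathrm{3L+2I+8T+5A+2B+5F+H+C+2D+11K}\\&+\mathrm{8E+J+4P+3R+S+93M+22N+85V}\\&+\mathrm{22W+11Y+55O+55Q+37b+74g}.\end{aligned}$$
The right side is positive by Eq. (3). ∎

### D. The mean local drift

Let $\mu$ be a measure on initial configurations. It may be a probability measure, or the sum of the point masses at all translates of a configuration in which one strategy has finitely many players. Assume that for some $\mathcal D$,
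$$\mu(\sigma_i\ne\sigma_j)\le\mathcal D\,(1+|i-j|/\sqrt s)\quad\text{for all }i,j. \tag{14}$$
A single point mass satisfies this with $\mathcal D=1$. Write $\|\cdot\|$ for the $L^1(\mu)$ norm, and let $V=(p_s*\sigma)_0$.

**Lemma 3.** *Uniformly in $\mu$,*
$$\|\mathbb E_\sigma\mathcal R_0(s)-\theta f(V)\|=o(\theta)\,\mathcal D,\qquad \|\mathbb E_\sigma I_0(s)\|\le C\mathcal D/\ell.$$

*Proof.* **Step 1: approximate duality.** For a set $A$ of at most three sites, let $A_u$ be walks started from $A$, where two walks are removed when they meet. Let $\mathcal A$ be their generator, and put $Z_A=\prod_{i\in A}Z_i$. Call $A$ *crowded* if two of its sites are within graph distance 2. We claim that
$$|\mathcal LZ_A-\mathcal AZ_A|\le C\big(\lambda+\varepsilon\mathbf 1_{\{A\text{ crowded}\}}\big)\sum_{i\in A}I_i. \tag{15}$$

If $A$ is not crowded, its factors depend on disjoint sets of players, so Lemma 1 and the product rule apply. If $A$ is crowded, there are two further errors. A flip may change two factors, but it changes $Z_i$ by only $O(\varepsilon)$ unless it occurs at $i$. A collision gives $1$ in place of $Z_j^2$, and these differ by $O(\varepsilon)$. Both errors vanish if $I_i=0$ for all $i\in A$. This proves Eq. (15).

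Let $H=\sup_{i,\,u\le s}\|\mathbb E_\sigma I_i(u)\|$. It is finite, because a finite group of players grows at most like a Yule process. Take the walks independent of $\sigma(\cdot)$, and integrate the $u$-derivative of $\mathbb EZ_{A_u}(t-u)$ over $[0,t]$. By Eq. (2), $A_u$ is crowded with probability at most $C/(1+u)$. Also $|Z_A-\sigma_A|\le C\varepsilon\sum_{i\in A}I_i$. For $t\le s$, we obtain
$$\|\mathbb E_\sigma\sigma_A(t)-\mathbb E\sigma_{A_t}\|\le C(\lambda s+\varepsilon\log s)H\le C\ell^{-4}H. \tag{16}$$
In $\mathbb E\sigma_{A_t}$, the configuration is the initial one.

For an edge $A$, Eq. (14) gives $\|1-\mathbb E\sigma_{A_t}\|\le C\mathcal D$. Summing Eq. (16) over the edges near $i$ gives $H\le C\mathcal D+C\ell^{-4}H$. Hence $H\le C\mathcal D$.

**Step 2: evaluating the walks.** Let $A$ consist of $n\in\{2,3\}$ sites within distance 3 of the origin. Construct $A_u$ from independent walks $X^1,\dots,X^n$, and put $s'=s\ell^{-16}$. A difference of two kernels sums to zero, so Eqs. (2) and (14) and the Cauchy–Schwarz inequality give
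$$\begin{aligned}\|(p_{s-s'}*\sigma)_z-V\|&\le2\mathcal D\sum_j|p_{s-s'}(j-z)-p_s(j)|\Big(1+\frac{|j|}{\sqrt s}\Big)\\&\le C\mathcal D\Big(\frac{|z|+\sqrt{s'}}{\sqrt s}\Big)^{1/2}\Big(1+\frac{|z|}{\sqrt s}\Big).\end{aligned}$$
At $z=X^k_{s'}$, this has mean $O(\mathcal D\ell^{-4})$. If collisions after time $s'$ are ignored, $\mathbb E\sigma_{A_s}$ therefore becomes
$$\mathbb P(\zeta_A>s')V^n+\mathbb P(\zeta_A\le s')V^{n-2},$$
up to $O(\mathcal D\ell^{-4})$ in norm.

Ignoring these collisions matters only on the event $B=\{s'<\zeta_A\le s\}$, and only if the strategies at the sites $X^k_s$ are not all equal. The resulting error is at most
$$C\mathcal D\;\mathbb E\Big[\mathbf 1_B\Big(1+\sum_k|X^k_s|/\sqrt s\Big)\Big].$$
Since $\log s'\sim\log s$, Eq. (3) gives $\mathbb P(B)=o(\ell^{-\binom n2})$. Moreover, $\mathbb E|X^k_{s'}|\le C\ell^{-8}\sqrt s$. Independence of increments and Cauchy–Schwarz give
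$$\mathbb E\big[\mathbf 1_B|X^k_s-X^k_{s'}|\big]\le\big(s\,\mathbb P(B)\,\mathbb P(\zeta_A>s')\big)^{1/2}.$$
The error is thus $o(\ell^{-\binom n2})\mathcal D$. Together with Eq. (16), this shows that
$$\big\|\mathbb E_\sigma\sigma_A(s)-V^{n-2}+h(A)\,\ell^{-\binom n2}V^{n-2}(1-V^2)\big\|=o(\ell^{-\binom n2})\,\mathcal D. \tag{17}$$
If a site is repeated, the monomial reduces to $1$ or to a single $\sigma_i$. The same argument with at most one walk then gives Eq. (17) with $h(A)=0$.

**Step 3: summing the monomials.** Equation (14) gives $\|1-V^2\|\le C\mathcal D$. The bound on $I_0$ now follows from Eq. (17) for edges.

In Eq. (9), the terms $V^{n-2}$ cancel because the coefficients sum to zero. The last two terms of Eq. (9) contribute $O(\varepsilon r\ell^{-3}+\varepsilon\lambda)\mathcal D=o(\theta)\mathcal D$. By Eqs. (10) and (11), the first two contribute
$$\theta(1-V^2)\Big\{\frac{r_0-r}\Sigma-\frac\omega\Sigma\cdot\frac{8a\log^2\varepsilon}{(2a-\nu)\ell^2}\,V\Big\},$$
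with error $o\big(\varepsilon(r+\nu)/\ell+\varepsilon^2/\ell^3\big)\mathcal D=o(\theta)\mathcal D$. The factor multiplying $\omega V/\Sigma$ is bounded. If $\beta>0$, then $\Sigma=O(\omega)$, so $\nu\to0$ and $\ell\sim2\log(1/\varepsilon)$, and this factor tends to 1. In either case the braces tend to $\alpha-\beta V$. ∎

## IV. LONG-TERM EVOLUTION

### A. A reaction-diffusion limit with arbitrary boundary conditions

Put $L=\lceil\theta^{-1/2}\rceil$. For an integer $M\ge5$, let $Q^-\subset Q\subset Q^+$ be the squares centered at the origin with half-widths $(M-1)L$, $ML$ and $ML+2$.

In a *$Q$-process*, players in $Q$ follow Eq. (6) and players outside $Q^+$ are frozen. Each player in $Q^+\setminus Q$ flips at a rate in $[0,2]$ that may depend measurably on time and on the configuration in $Q^+$.

Given a deterministic initial configuration, let $v$ be the bounded solution on $\mathbb R^2$ of
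$$\partial_\tau v=\tfrac14\nabla^2v+f(v),\qquad v(0,x)=\sigma_{\lfloor Lx\rfloor}(0). \tag{18}$$
It takes values in $[-1,1]$. Write $V_i(t)=(p_s*\sigma(t))_i$.

**Lemma 4.** *For all $\xi,\tau_2\ge1$, there is a constant $C$ independent of $M$ with the following property. For each $M$ and all sufficiently small $\varepsilon$, every $Q$-process satisfies*
$$\mathbb E|V_i(t)-v(\theta t,i/L)|\le Ce^{-\xi M}\qquad(1\le\theta t\le\tau_2,\ \ |i|_\infty\le3L).$$

*Proof.* Lemma 3 for point masses remains valid for a $Q$-process, at every site of $Q^-$ and from every starting time. Indeed, Eq. (15) can fail only when a walk is within distance 3 of the complement of $Q$, and then only by a bounded amount. This adds at most $Cs\,e^{-L/(2\sqrt s)}\le Cs\,e^{-\ell^{7/2}/2}=o(\ell^{-4})$ to Eq. (16).

Fix $i\in Q^-$ and $s\ell\le t\le\tau_2/\theta$. Let $\tilde p$ be the kernel of the walk killed on leaving $Q^-$. Let $e(i)$ be the probability that a walk from $i$ has left $Q^-$ by time $(\tau_2+1)/\theta$. Put $k_u(j)=\tilde p_{t+s-u}(i,j)$. Dynkin's formula for $\sum_jk_u(j)Z_j(u)$ and Lemma 1 give
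$$V_i(t)=(p_{t+s}*\sigma(0))_i+\int_0^tY_u\,du+\mathcal M_t+O(e(i)+\varepsilon).$$
Here $Y_u=\sum_jk_u(j)\mathcal R_j(u)$, and $\mathcal M$ is a martingale starting at zero. The $e(i)$ term accounts for the boundary flux and for replacing $\tilde p$ by $p$.

By Eq. (2) and the second bound of Lemma 3,
$$\mathbb E\mathcal M_t^2\le C\int_0^t\sum_jk_u(j)^2\,\mathbb EI_j(u)\,du\le\frac{Cs}t+\frac C\ell\int_0^t\frac{du}{t+s-u}=O\Big(\frac{\log\ell}\ell\Big).$$

Next, $|Y_u|\le C\lambda$, so the integral of $Y_u$ over $[0,s]$ is $o(1)$. For $u\ge s$, consider $Y_u-\mathbb E[Y_u\mid\mathcal F_{u-s}]$, where $\mathcal F$ is the natural filtration. These variables are orthogonal at times more than $s$ apart. Their integral therefore has second moment at most $Cts\lambda^2=O(1/\ell)$. Lemma 3 evaluates the conditional means. Using Eq. (2) to replace $p_{t+s}$ by $p_t$, we get
$$\mathbb E\Big|V_i(t)-(p_t*\sigma(0))_i-\theta\int_0^t\big(p_{t-u}*f(V(u))\big)_i\,du\Big|\le Ce(i)+o(1). \tag{19}$$
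This also holds for $i\notin Q^-$, where $e(i)=1$.

The function $v(\theta t,i/L)$ satisfies the same integral equation up to a uniform $o(1)$. This follows from the integral form of Eq. (18), the local limit theorem and the bound $|\nabla v(\tau,\cdot)|\le C\tau^{-1/2}$.

To compare the two, use the weight
$$\Omega(i)=e^{-\xi M}\{\cosh(\xi i_1/L)+\cosh(\xi i_2/L)\}.$$
It satisfies $\Delta\Omega\le\xi^2\theta\Omega$, and $\Omega\ge e^{-\xi}/2$ outside $Q^-$. Hence $p_u*\Omega\le C\Omega$ for $u\le\tau_2/\theta$, and optional stopping gives $e(i)\le C\Omega(i)$. For fixed $M$, the $o(1)$ terms are eventually smaller than $\Omega\ge2e^{-\xi M}$. So is the contribution of the times $u\le s\ell$.

Since $f$ is Lipschitz on $[-1,1]$, the function $G(t)=\sup_i\mathbb E|V_i(t)-v(\theta t,i/L)|/\Omega(i)$ satisfies
$$G(t)\le C+C\theta\int_{s\ell}^tG(u)\,du.$$
Gronwall's inequality completes the proof. ∎

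Uniformity over boundary conditions lets us multiply probability bounds for distant squares.

**Lemma 5.** *Let $Q_1,\dots,Q_n$ be translates of $Q$ with disjoint enlargements $Q_k^+$, and fix an initial configuration. Let $E_k$ be an event determined by the configuration in $Q_k$ at time $t$. Suppose that each $E_k$ has probability at most $\gamma$ under every $Q_k$-process. Then the original process satisfies $\mathbb P(E_1\cap\dots\cap E_n)\le\gamma^n$.*

*Proof.* Let $\varrho_j$ be the flip rate of player $j$ under Eq. (6), and let $\nabla_jU$ be the change of $U$ when that player flips. On configurations of $Q_k^+$, solve the finite system of Lipschitz differential equations
$$-\partial_uU_k=\sum_{j\in Q_k}\varrho_j\nabla_jU_k+2\sum_{j\in Q_k^+\setminus Q_k}\max(\nabla_jU_k,0),\qquad U_k(t)=\mathbf 1_{E_k}.$$
This is the backward equation of the $Q_k$-process in which a boundary player flips at rate 2 when $\nabla_jU_k>0$ and at rate 0 otherwise. Thus $U_k\ge0$, and $U_k(0,\sigma(0))\le\gamma$.

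For the original process, $(\partial_u+\mathcal L)U_k\le0$. No flip affects two of the functions $U_k$, so their product is a supermartingale. The claim follows. ∎

### B. Survival and coexistence

In every case of the Theorem, $(\alpha,\beta)\ne(0,0)$. Let $v^*$ be the point of $[-1,1]$ nearest to $\alpha/\beta$, reading $\alpha/0$ as $\pm\infty$. Then $f>0$ on $(-1,v^*)$ and $f<0$ on $(v^*,1)$. Moreover, $v^*>-1$ exactly when $f'(-1)=2(\alpha+\beta)>0$, and $v^*<1$ exactly when $f'(1)=2(\beta-\alpha)>0$.

Let $\mathcal J$ be the closed $\eta'$-neighborhood of the segment joining $v^*$ and $2\rho_0-1$. Take $\eta'\in(0,1/4)$ so small that $\mathcal J$ contains neither of $\pm1$, except possibly $v^*$ itself. For $x\in\mathbb Z$, call the block $B_x=(2Lx,0)+[-L,L)^2$ *good* if the mean of $\sigma$ over it lies in $\mathcal J$.

We use the hair-trigger theorem of Aronson and Weinberger [21]. It states that if $f(-1)=0$, $f'(-1)>0$ and $f>0$ on $(-1,v^*)$, then every solution of Eq. (18) with values in $[-1,1]$, other than the constant $-1$, satisfies $\liminf_{\tau\to\infty}v\ge v^*$ uniformly on compact sets.

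Suppose that $B_0$ is good at time zero and $v^*>-1$. Since $f(v)\ge-C(1+v)$, comparison with the heat equation bounds $1+v(1,\cdot)$ below by a fixed positive constant on $[-1,1]^2$. By the comparison principle, the hair-trigger conclusion is then uniform over such initial configurations. The symmetric argument gives an upper bound when $v^*<1$. Hence there is $\tau_1\ge1$ such that, whenever $B_0$ is initially good,
$$|v(\tau,\cdot)-v^*|\le\eta'/2\quad\text{on }[-3,3]^2,\text{ for all }\tau\ge\tau_1.$$

Put $t_1=\tau_1/\theta$. The block means of $\sigma(t)$ and $V(t)$ differ by $O(\sqrt s/L)=o(1)$. If $B_0$ is initially good and $t\in[t_1,3t_1]$, Lemma 4 and Markov's inequality therefore give
$$\mathbb P\big(\text{the means over }B_{-1},B_0,B_1\text{ at time }t\text{ are within }\eta'\text{ of }v^*\big)\ge1-\gamma, \tag{20}$$
where $\gamma=Ce^{-\xi M}$. This holds for every $Q$-process, and by Lemma 5 it holds for the original process.

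Consider the sites $(x,n)$ with $n\ge0$ and $x+n$ even, with edges from $(x,n)$ to $(x\pm1,n+1)$. Declare $(x,n)$ *closed* if $B_x$ is good at time $nt_1$ but one of $B_{x\pm1}$ is not good at time $(n+1)t_1$. All other sites are open.

Take any $k$ sites. In each row, at least a fraction $1/(M+1)$ of them have disjoint squares $Q^+$. Lemma 5 and the Markov property show that all $k$ are closed with probability at most $\gamma^{k/(M+1)}$. As $M\to\infty$, we have $\gamma^{1/(M+1)}\to e^{-\xi}$.

For the random start, also close $(x,0)$ if $B_x$ is initially not good. These additional events are independent and have probability $o(1)$. Given $\gamma_0>0$, we can thus choose $\xi$, then $M$, and then $\varepsilon$ so that $\gamma\le\eta'$ and
$$\mathbb P(\text{any }k\text{ given sites are all closed})\le\gamma_0^k. \tag{21}$$

We now apply the standard contour estimate for oriented percolation [22]. If Eq. (21) holds with $\gamma_0$ small enough in terms of $\eta'$, then the probability that no infinite open path starts from any of $k$ given consecutive sites of a row is at most $(\eta')^k$. The estimate uses only Eq. (21). It therefore also applies to downward paths, with rows below zero declared open.

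Every site on an open path from row zero has a good block. For the random start and every $n$, we conclude that
$$\mathbb P(\text{none of }k\text{ given consecutive sites of row }n\text{ has a good block})\le(\eta')^k. \tag{22}$$
Any $t\ge t_1$ lies between $t_1$ and $3t_1$ after an even multiple of $t_1$. By Eqs. (20) and (22), the mean over $B_0$ at time $t$ is within $\eta'$ of $v^*$ with probability at least $1-2\eta'$. Translation invariance gives
$$|2\rho_C(t)-1-v^*|\le5\eta'\qquad(t\ge t_1). \tag{23}$$

Suppose that $\alpha+\beta>0$. For small $\eta'$, Eq. (23) gives $\liminf\rho_C(t)>0$. A single cooperator can grow with positive probability into any finite connected set containing it, so it can make its block good. An infinite open path then starts from that block with positive probability. Every good block contains a cooperator, so cooperators survive. The argument for defectors when $\beta-\alpha>0$ is the same.

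If both inequalities hold, then $v^*=\alpha/\beta=\lim(r_0-r)/\omega$, and Eq. (23) gives the density in (c). Any limit point of the time-averaged laws is stationary and translation invariant. It gives probability at least $1-2\eta'$ to nonconstant configurations. The two constant configurations are absorbing, so removing their atoms and normalizing leaves a stationary distribution. This proves (c).

### C. Extinction

Suppose that $\alpha+\beta<0$, so that $f(v)\le(\alpha+\beta)(1-v^2)$ on $[-1,1]$. Let $\mu$ be a translation-invariant measure of either kind allowed in Sec. III D. Put
$$N(z)=\mu(\sigma_0\ne\sigma_z),\qquad \mathcal E=\int(1-V^2)\,d\mu=2\sum_zp_{2s}(z)N(z).$$

By Eq. (2), there is $c_0>0$ such that the weights $\min\{p_{2s}(j),p_{2s}(j+z)\}$ sum to at least $1/2$ whenever $|z|\le c_0\sqrt s$. Summing $N(z)\le N(j)+N(j+z)$ against these weights gives $N(z)\le2\mathcal E$. Since $N$ is subadditive, Eq. (14) holds with $\mathcal D=C\mathcal E$. Lemma 3 then gives, for some $c_1>0$ and all small $\varepsilon$,
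$$\int\mathbb E_\sigma\mathcal R_0(s)\,d\mu\le-c_1\theta\,\mathcal E. \tag{24}$$

First start with finitely many cooperators. The sum $\Phi=\sum_i(1+Z_i)$ lies between one and three times their number, and $\mathcal L\Phi=\sum_i\mathcal R_i$. Apply Eq. (24) to the translates of $\sigma(u)$. For this measure, $\mathcal E\ge2(1-p_{2s}(0))\ge1$ whenever a cooperator is present. Therefore
$$0\le\mathbb E\Phi(t+s)\le\mathbb E\Phi(s)-c_1\theta\int_0^t\mathbb P(\text{a cooperator is present at time }u)\,du.$$
The extinction time thus has finite mean.

For the random start, apply Eq. (24) to the law of $\sigma(u)$. Since $\frac d{dt}\mathbb EZ_0(t)=\mathbb E\mathcal R_0(t)$, the function $\mathbb E(1+Z_0(t))$ is nonincreasing for $t\ge s$, and $\int_0^\infty\mathcal E(u)\,du<\infty$. The probability that two neighbors disagree therefore tends to zero along some sequence of times going to infinity. The sum of this probability over the two edge directions grows at most exponentially in time. So it also tends to zero along a sequence of even multiples of $t_1$.

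Here $v^*=-1$, so every good block contains a defector. Along the last sequence, Eq. (22) gives $\limsup\rho_C\le(\eta')^k$ for every $k$. Finally,
$$\rho_C(t)\le\mathbb E(1+Z_0(t))\le3\rho_C(t),$$
and monotonicity yields $\rho_C(t)\to0$.

When $\beta-\alpha<0$, the same proof with $1-Z$ in place of $1+Z$ shows that defectors die out. This completes the proof of the Theorem. ∎

## V. APPLICATION TO DIFFERENT RULES AND GAMES

First, consider the Fermi rule, where $r_0=0$ and $2a-1+\chi=1$. In the donation game, the transition between coexistence and extinction lies at
$$\frac cb=(1+o(1))\,\frac{\kappa\varepsilon}{\log^2\varepsilon},\qquad \varepsilon=\frac{\delta b}2\to0.$$
Below it, the long-term fraction of cooperators is $\frac12(1-r/\omega)+o(1)$. For the Nowak–May payoffs $R=1$ and $P=S=0$, we have $r=(T-1)/(T+1)$. The transition is then at $T-1=(1+o(1))\,\kappa\delta/\log^2\delta$.

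Second, consider the generalized death-birth rule with the linear fitness of Ref. [9]. Uniformly in $w$, the survival threshold is
$$\frac cb=(1+o(1))\Big\{\frac{1-w}{4(1+w)}+\frac{\kappa\varepsilon}{\log^2\varepsilon}\Big\}.$$
For fixed $w<1$, this agrees with the large-population formula of Ref. [9]. The second term, however, removes the divergence of the critical $b/c$. For small fixed $\varepsilon$, any $b/c\ge2\log^2\varepsilon/(\kappa\varepsilon)$ lets cooperators survive at every focal weight. This is compatible with the tipping point, which concerns fixation probabilities as $\varepsilon\to0$ in a population of fixed size.

Third, consider the pairwise rule with focal weight $w$. Its threshold is asymptotically $2w\kappa\varepsilon/\log^2\varepsilon$ for exponential fitness. For linear fitness and $w>1/2$, it is $(2w-1)\kappa\varepsilon/\log^2\varepsilon$. Both increase with $w$. Given two such weights $w_1<w_2$ and small $\varepsilon$, there is therefore an interval of costs for which cooperators die out at $w_1$ and survive at $w_2$.

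## VI. CONCLUSION

We proved that network reciprocity operates under the Fermi rule on the infinite square lattice, at every sufficiently small selection strength. Local competition cancels the benefit of cooperation only to first order. The next term, which is governed by three non-colliding ancestral lines, protects the rarer strategy and can outweigh a small cost.

The same term shows why inertia can act in either direction. Under death-birth updating, the focal weight erodes the first-order advantage $r_0$, while the second-order advantage $\omega$ remains. Under pairwise updating there is no first-order advantage to erode, and the focal weight increases $\omega$.

Our thresholds are determined up to a factor $1+o(1)$, and we do not show that the transition occurs at a single value of $r$. In particular, when $r_0$ is much larger than $\omega$, the Theorem does not decide whether a thin coexistence phase separates the two pure phases. Strong selection is also outside the scope of the proof.
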